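# How Deep Must Lassoed Trees Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lasso over the leaves of regression trees converges quickly for every regression function of bounded sectional variation, provided the trees may be as deep as the number of covariates $p$. We determine how much of this guarantee survives when the depth is capped at $\theta p$. If $\log n\ll p\le n^\alpha$ with $\alpha<1$, the worst-case L2 error is $(p/n)^{\kappa+o(1)}$, where

$$\kappa=\frac{\omega}{2+2\omega},\qquad \omega=\frac2\pi\arcsin\frac{\theta}{2-\theta}.$$

The lower bound holds for all values of the penalty at once, and the truth in it is a single step function. The exponent tends to $1/4$ at full depth and is already $1/8$ at two thirds of full depth, although depth $o(p)$ suffices to approximate the truth within $1/n$. We also show that no ensemble of polynomially many trees of depth $o(p)$ attains a polynomial worst-case rate, however it is fit.

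## 1 Introduction

Tree ensembles estimate a regression function by adding up many small trees. The depth of the trees limits how many covariates can interact, and in practice it is kept far below the dimension $p$.

The theory of these methods has drawn on the class of cadlag functions of bounded sectional variation. For fixed $p$, the highly adaptive lasso (HAL) converges over this class at the rate $n^{-1/3}$ up to logarithms [2, 3, 9]. Schuler, Li and van der Laan [15] carry the guarantee over to lassoed tree boosting (LTB), which reweights boosted trees with a lasso. Their argument needs depth at least $p$. They want to use much shallower trees, and their early-stopping theorem permits this if the deep trees are promised for later iterations. They expect the algorithm to stop before those iterations are reached. We ask whether the promise can be dropped.

For fixed $p$, trees of depth $D<p$ miss the top-order interaction, so some bias remains. That observation says little at realistic sample sizes. Depth $O(\sqrt{p\log n})$ already approximates every function of unit sectional variation within $1/n$, by a classical result on the AND function [6]. When $p\gg\log n$, one might therefore hope that a small fraction of the full depth is enough.

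Here we show that it is not, and we compute the loss exactly. Every fixed fraction $\theta<1$ costs the lasso a power of $n$. The exponent is governed by the harmonic measure of a slit of length $\theta$ in the unit disc. We also give two bounds that apply to arbitrary, data-adaptive choices of trees, and hence to LTB as implemented. One constrains the L1 norm of the ensemble and the other constrains its number of trees.

The closest statistical work is by Ki and Guntuboyina [11], who identify the lasso over depth-$D$ leaves with the L1-penalized XGBoost objective. They obtain its rate for fixed $p$, assuming the truth has no interactions of order above $D$. In complexity theory, trade-offs between the degree and the coefficient size of polynomials approximating AND are known up to unspecified constants in the exponent [7, 10, 16]. In our problem that constant determines the rate.

Our approximation argument follows work on population recovery [8, 12, 13], which dualizes a linear program into a question about bounded analytic functions. Our exponent for a penalty on whole trees is the one found in [8, 13], transferred to decision trees. A penalty on leaves leads to a slit, for which related inequalities appear in [5]. The sharp exponent for leaves and the matching statistical bounds are, to our knowledge, new. Treating small and large penalties separately is a familiar way to bound the lasso from below; see [18].

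## 2 Notation and Preliminaries

We observe $n$ IID copies of $(X,Y)$, where $X\in[0,1]^p$ has an arbitrary law $Q$ and $Y=f(X)+\xi$. The noise $\xi$ is standard normal and independent of $X$. We write $P_n$ for the empirical mean and $\mu g=\int g\,d\mu$ for a signed measure $\mu$. The norms $\|\cdot\|_Q$ and $\|\cdot\|_n$ are the population and empirical L2 norms. The letter $C$ denotes constants that may change from line to line.

**Sectional variation.** A *step* is a function $h_c(x)=1(c\le x)$, with the inequality holding in every coordinate. Let $\mathcal F(1)$ be the cadlag functions of sectional variation at most one, counting $|f(0)|$ in the norm. These are exactly the mixtures $f=\int h_c\,d\mu(c)$ over signed measures of total variation at most one [1]. Our main lower bounds use the single step

$$f_*(x)=1(x_i\ge 1/2\text{ for all }i).$$

**Trees and leaves.** Fix a depth $1\le D\le p$. A *leaf* is a product of at most $D$ factors of the form $1(x_i\ge c)$ or $1(x_i<c)$. The constant 1 counts as a leaf. A *tree* is a regression tree of depth at most $D$ with such splits, and an *ensemble* is a finite sum of trees. We use two L1 norms on ensembles:

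$$\|g\|_{\rm leaf}=\inf\Big\{\sum_k|\beta_k|:\ g=\sum_k\beta_kh_k,\ h_k\text{ leaves}\Big\},$$

$$\|g\|_{\rm tree}=\inf\Big\{\sum_k|\beta_k|:\ g=\sum_k\beta_kT_k,\ T_k\text{ trees},\ \|T_k\|_\infty\le1\Big\}.$$

They correspond to the rectangular bases and the bounded-tree bases of [15]. Each norm has an exponent:

$$\omega_{\rm leaf}(\theta)=\frac2\pi\arcsin\frac{\theta}{2-\theta},\qquad \omega_{\rm tree}(\theta)=\frac{\theta}{1-\theta}.$$

We call $\theta$ *admissible* if $0<\theta<1$ in the leaf case, or $0<\theta<1/2$ in the tree case. Statements that use $\|\cdot\|_\bullet$ hold for either norm, with its own $\omega$.

## 3 The Depth-Limited Lasso

For $\lambda\ge0$, let $\hat f_\lambda$ be any minimizer over ensembles of

$$\tfrac12P_n(Y-g)^2+\lambda\|g\|_{\rm leaf}.\tag{1}$$

Minimizers exist because leaves take finitely many patterns on the data. This is the estimator obtained by boosting until every leaf of depth at most $D$ has appeared and then running a lasso over the leaves. It is the rectangular-basis estimator of [15, Section 4.2] with a depth cap, except that we penalize the constant like any other leaf. By Lagrange duality, solutions under a positive bound on $\|g\|_{\rm leaf}$ are also of this form.

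We use two consequences of optimality. Perturbing $\hat f_\lambda$ by a multiple of a leaf $h$ gives

$$|P_n(Y-\hat f_\lambda)h|\le\lambda.\tag{2}$$

Comparing it with any ensemble $g$ gives

$$\tfrac12\|\hat f_\lambda-f\|_n^2+\lambda\|\hat f_\lambda\|_{\rm leaf}\le\tfrac12\|g-f\|_n^2+\lambda\|g\|_{\rm leaf}+P_n\,\xi(\hat f_\lambda-g).\tag{3}$$

## 4 Convergence Rate

We first find how large an L1 norm shallow trees need to reach a given accuracy. We then turn that trade-off into the exact rate of (1). Finally we drop the norm and count trees. All proofs are in the appendix.

### 4.1 Ensembles of Bounded Norm

Define the worst-case approximation error at budget $M$ by

$$A_\bullet(M)=\sup_Q\ \sup_{f\in\mathcal F(1)}\ \inf_{\|g\|_\bullet\le M}\|g-f\|_Q.$$

**Theorem 1 (The L1 cost of limited depth).** *Let $p\to\infty$ and $D/p\to\theta$ with $\theta$ admissible, and put $\omega=\omega(\theta)$. If $M\to\infty$ and $\log M=o(p)$, then*

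$$A_\bullet(M)=M^{-\frac{\omega}{1-\omega}+o(1)}.$$

*If $M$ is fixed, then $A_\bullet(M)$ stays bounded away from zero. Both lower bounds hold with $f=f_*$ and $Q$ supported on $\{0,1\}^p$. In contrast, $A_{\rm tree}(1)\le e^{-2p(D/p-1/2)^2}$ whenever $D>p/2$.*

LTB, as analyzed in [15], uses trees with bounded values and a global cap on the L1 norm. If these bounds do not grow with $p$, its worst-case bias is bounded away from zero for every $\theta<1/2$, whichever trees it selects. A free intercept does not help: if the rest of a fit has norm at most $M$ and the fit is within distance one of $f_*$, the intercept is at most $M+2$ in absolute value.

To see where the exponents come from, let $j(x)$ count the coordinates in which $x$ fails the condition $c\le x$, so that $h_c=1(j=0)$. A leaf that checks each coordinate with probability $1-z$ has mean $z^j$. The depth cap confines $z$ to the slit $[1-\theta,1]$, whereas the target corresponds to $z=0$. The ensemble must therefore extrapolate from the slit to the origin, and harmonic measure quantifies the cost. A whole tree can also assign values to points that fail some checks. This enlarges the slit to a disc, which reaches the origin at $\theta=1/2$.

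The hard covariate law is simple: start from $(1,\dots,1)$, draw a geometric number of coordinates at random, and set them to zero. Some polynomial cost remains even for independent covariates.

**Proposition 1.** *For admissible $\theta$ there is a constant $C$ with the following property. If $D\le\theta p$ and $2\le M\le e^{p/C}$, then some step is at L2 distance at least $M^{-C}$, under the uniform law on $[0,1]^p$, from every ensemble with $\|g\|_\bullet\le M$.*

### 4.2 The Lasso under Any Tuning

Raising the L1 budget reduces the bias but also lets the lasso fit noise. Put

$$\kappa(\theta)=\frac{\omega_{\rm leaf}(\theta)}{2+2\,\omega_{\rm leaf}(\theta)}.$$

**Theorem 2 (Exact rate of the depth-limited lasso).** *Suppose $p/\log n\to\infty$, $p\le n^\alpha$ for a fixed $\alpha<1$, and $D/p\to\theta\in(0,1]$. Fix $\delta>0$.*

*(a) Let $\lambda=6\sqrt{p\log n/n}$. With probability tending to one, uniformly over $Q$ and $f\in\mathcal F(1)$, every minimizer of (1) satisfies*

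$$\|\hat f_\lambda-f\|_Q\le(p/n)^{\kappa(\theta)-\delta}.$$

*(b) Let $\theta<1$ and $f=f_*$. There are laws $Q=Q_n$ on $\{0,1\}^p$ such that, with probability tending to one, every minimizer of (1) for every $\lambda\ge0$ satisfies*

$$\|\hat f_\lambda-f_*\|_Q\ge(p/n)^{\kappa(\theta)+\delta}.$$

Part (b) covers validation, early stopping along the regularization path, and an oracle choice of $\lambda$.

The exponent balances the squared bias $M^{-2\omega/(1-\omega)}$ against the noise term $M\sqrt{p/n}$. To show that no tuning beats this balance, we mix two subpopulations. On the first, Theorem 1 applies, and a large penalty leaves too much bias. On the second, the truth is zero, and any smaller penalty forces the lasso to reproduce the noise.

In this range of $p$, the factor $(\log n)^{2(p-1)/3}$ makes the fixed-dimension bound of [15] vacuous. The benchmark is instead the full-depth exponent $\kappa(1)=1/4$ from part (a). The lasso retains it if and only if $\theta=1$.

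### 4.3 Ensembles with Arbitrary Weights

Depth $O(\sqrt{p\log n})$ suffices for approximation, so one could try to avoid Theorem 2 by abandoning the L1 penalty. This requires very many trees. Let

$$B(K)=\sup_Q\ \sup_{f\in\mathcal F(1)}\ \inf\{\|g-f\|_Q:\ g\text{ is a sum of }K\text{ trees}\}.$$

**Theorem 3 (Depth against number of trees).** *There is an absolute constant $C$ such that, for all $K\ge2$ and $1\le D\le p/11$,*

$$C^{-1}e^{-C\Lambda}\le B(K)\le4e^{-\Lambda/12},\qquad \Lambda=\frac Dp\min\{D,\log K\}.$$

*The lower bound holds with $f=f_*$.*

The lower bound combines a standard random restriction with a dual polynomial of Bogdanov, Mande, Thaler and Williamson [4]. It is deterministic, so it does not matter how the trees and weights are chosen. Any method that returns at most $n^b$ trees of depth $D\le p/11$ has worst-case error at least $C^{-1}n^{-CbD/p}$. Thus LTB, gradient boosting and random forests all need depth proportional to $p$ to attain a polynomial rate with polynomially many trees.

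## 5 Illustration

The table evaluates the formulas above. The first row is the rate exponent. The other rows give the power of $1/\epsilon$ in the norm needed for accuracy $\epsilon$, when $\log(1/\epsilon)=o(p)$.

| $\theta=D/p$ | 0.1 | 0.25 | 0.5 | 2/3 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|---|
| $\kappa(\theta)$ | 0.016 | 0.042 | 0.089 | 0.125 | 0.189 | 0.233 | 0.25 |
| leaf norm | 28.8 | 9.96 | 3.62 | 2 | 0.64 | 0.15 | 0 |
| tree norm | 8 | 2 | 0 | 0 | 0 | 0 | 0 |

For shallow trees, $\kappa(\theta)\sim\theta/(2\pi)$. Near full depth, $1/4-\kappa(\theta)\sim\sqrt{1-\theta}/(2\pi)$, so even a small reduction in depth has a visible cost.

## 6 Discussion

The deep trees in the analysis of lassoed boosting cannot be removed from a guarantee that covers all of $\mathcal F(1)$. Shallow ensembles can approximate these functions very accurately, but only with large coefficients and many trees. Our results do not conflict with the fixed-dimension, full-depth rate of [15], or with good performance on real data. They show that an explanation of that performance needs an assumption beyond bounded sectional variation, such as the limit on interaction order in [11].

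Theorem 2 concerns the complete set of leaves. For the particular trees that greedy boosting selects, we have only the lower bounds of Theorems 1 and 3. We have not determined the sharp constant in the exponent of Theorem 3, or the exact rate for independent covariates.

## A Lemmas

We use Maurey's sampling argument in the following form. Suppose $g$ is a signed mixture, of total weight at most $M$, of functions bounded by one. Averaging $K$ independent draws shows that some $K$-term combination, also of weight at most $M$, is within $M/\sqrt K$ of $g$ in $L2(Q)$.

Let $\mathbb D$ be the open unit disc. For admissible $s$ define

$$E_s=[1-s,1]\quad\text{(leaf case)},\qquad E_s=\{z\in\mathbb C:|z-(1-s)|\le s\}\quad\text{(tree case)}.$$

These sets increase with $s$. Part (i) of the first lemma is the classical two-constants theorem [14] for them.

**Lemma 1.** *Let $s$ be admissible and $\omega=\omega(s)$.*

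*(i) Every polynomial $F$ satisfies $|F(0)|\le(\max_{|z|=1}|F|)^{1-\omega}(\max_{E_s}|F|)^{\omega}$.*

*(ii) There is a continuous $H:\mathbb D\to[0,1]$, equal to 1 on $E_s\cap\mathbb D$, with the following property. For each $t>0$, some holomorphic $\Phi_t$ on $\mathbb D$ with real Taylor coefficients satisfies $|\Phi_t|\le e^{-tH}$ and $\Phi_t(0)\ge\frac12e^{-t\omega}$.*

*Proof.* The map $w(z)=(1+z)/(1-z)$ takes $\mathbb D$ onto the right half-plane.

In the tree case, $E_s\cap\mathbb D=\{\operatorname{Re}w\ge(1-s)/s\}$. Take $H=\min\{1,\omega\operatorname{Re}w\}$ and $\Phi_t=e^{-t\omega w}$.

In the leaf case, the cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane and identifies only $\zeta$ with $-\zeta$. Define $\zeta(z)$ in this strip, up to sign, by $\cos\zeta=\frac{s}{2-s}w(z)$. Take

$$H=1-\tfrac2\pi|\operatorname{Re}\zeta|,\qquad \Phi_t=e^{-t}\cosh(2t\zeta/\pi).$$

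Both are even in $\zeta$, so they are well defined. The function $\Phi_t$ is holomorphic, since its only possible singularity, where $\zeta=0$, is removable. For real $z$, $\zeta$ is real or purely imaginary, so $\Phi_t(z)$ is real. We have $\operatorname{Re}\zeta=0$ exactly when $\cos\zeta\in[1,\infty)$, that is, when $z\in[1-s,1)$. Also $\zeta(0)=\pm\arccos\frac s{2-s}$, so $H(0)=\omega$. The bounds in (ii) follow from $|\cosh v|\le e^{|\operatorname{Re}v|}$ and, for real $v$, $\cosh v\ge e^{|v|}/2$.

In both cases $H$ is harmonic on $\mathbb D\setminus E_s$, satisfies $H(0)=\omega$, and tends to 0 at every point of the unit circle except 1. Let $m_1$ and $m_2$ be the two maxima in (i), with $F\not\equiv0$. The function

$$\log|F|-(1-H)\log m_1-H\log m_2$$

is subharmonic and bounded above on $\mathbb D\setminus E_s$. Its upper limit is nonpositive at every boundary point except possibly 1. The extended maximum principle makes it nonpositive at 0, which is (i). ∎

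**Lemma 2.** *Let $s$ be admissible, $\omega=\omega(s)$, and $0<\eta\le1$. Suppose $\Pr\{\mathrm{Bin}(p,s)>D\}\le\eta$. Every step is within $2\eta^\omega$, uniformly, of an ensemble with $\|g\|_\bullet\le\eta^{\omega-1}$. For any $Q$, every $f\in\mathcal F(1)$ is within $3\eta^\omega$ of such an ensemble in $L2(Q)$.*

*Proof.* Let $\mathcal K\subset\mathbb R^{p+1}$ be the convex hull of the vectors $(\operatorname{Re}(\nu z^j))_{j=0}^p$ with $|\nu|\le1$ and $z\in E_s$. We claim that

$$(1,0,\dots,0)\in\eta^{\omega-1}\mathcal K+\eta^\omega[-1,1]^{p+1}.\tag{4}$$

The right side is compact and convex. For $\psi\in\mathbb R^{p+1}$ and $F(z)=\sum_j\psi_jz^j$, its support function at $\psi$ is

$$\eta^{\omega-1}\max_{E_s}|F|+\eta^\omega\|\psi\|_1\ \ge\ (\max_{E_s}|F|)^\omega\|\psi\|_1^{1-\omega}\ \ge\ \psi_0.$$

The first inequality bounds a sum below by a weighted geometric mean. The second is Lemma 1(i). This proves (4).

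Given a step $h_c$, let $j_S(x)=\#\{i\in S:x_i<c_i\}$, and let $j(x)$ be this count over all coordinates. By (4), $h_c=1(j=0)$ is uniformly within $\eta^\omega$ of a finite combination of functions $\operatorname{Re}(\nu z^{j(x)})$, with total weight at most $\eta^{\omega-1}$.

In the leaf case, include each coordinate in $S$ independently with probability $1-z\le s$. Then $z^{j(x)}=\mathbb E\,1(j_S(x)=0)$, a mixture of leaves of depth $|S|$.

In the tree case, write $z=1-s+sv$ with $|v|\le1$, and include each coordinate with probability $s$. Then $\operatorname{Re}(\nu z^{j(x)})=\mathbb E\operatorname{Re}(\nu v^{j_S(x)})$, a mixture of trees of depth $|S|$ bounded by one.

In either case, deleting the terms with $|S|>D$ changes the combination by at most $\eta^{\omega-1}\eta$. This proves the claim for steps. For general $f$, first use sampling to approximate it within $\eta^\omega$ by finitely many steps of total weight at most one. ∎

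Let $R_j$ be the law on $\{0,1\}^p$ obtained from $(1,\dots,1)$ by drawing $j$ coordinates uniformly *with replacement* and setting them to zero.

**Lemma 3.** *Let $\theta$ be admissible, $D\le\theta p$ and $\gamma>0$. Let $F(z)=\sum_j\psi_jz^j$ have real coefficients. Suppose its open disc of convergence contains the closed $\gamma$-neighborhood of $E_\theta$, and $|F|\le L$ on that neighborhood. Then the signed measure $\psi=\sum_j\psi_jR_j$ satisfies $\psi f_*=F(0)$, and for every ensemble $g$,*

$$|\psi g|\le\|g\|_\bullet\Big[(1+\gamma^{-1})L+\sum_{j>\gamma p}|\psi_j|\Big].$$

*Proof.* The first claim holds because $R_jf_*=1(j=0)$. For the second, it suffices to treat one leaf or one tree bounded by one.

*Leaves.* On $\{0,1\}^p$, a nonzero leaf $h$ requires $u$ specified coordinates to be one and $r$ others to be zero, with $u+r\le D$. If $r>\gamma p$, then $R_jh=0$ for $j\le\gamma p$, and the bound follows. Otherwise, inclusion–exclusion and the mean value theorem for finite differences give

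$$\psi h=\sum_{i=0}^r(-1)^i\binom riF\Big(1-\frac{u+i}p\Big)=p^{-r}F^{(r)}(y)$$

for some $y\in[1-\theta,1]$. Cauchy's estimate bounds this by $r!\,L/(\gamma p)^r\le L$.

*Trees.* On $\{0,1\}^p$, we may remove redundant splits and pad the tree $T$ so that every path queries exactly $D$ distinct coordinates. Index its leaves by their strings of answers. Since $R_j$ is exchangeable, the probability of a leaf is unchanged if its queries are replaced by coordinates $1,\dots,D$. Hence $R_jT$ is the mean of a fixed function of $(x_1,\dots,x_D)$ bounded by one.

The number of draws landing in those coordinates is $\mathrm{Bin}(j,D/p)$. Given that number, the law of $(x_1,\dots,x_D)$ does not depend on $j$. Thus $R_jT=\mathbb E\,\phi(\mathrm{Bin}(j,D/p))$ for one function $\phi$ with $|\phi|\le1$. It follows that $\psi T=\sum_i\phi(i)b_i$, where

$$\sum_ib_iv^i=F(1-D/p+vD/p).$$

The right side is bounded by $L$ for $|v|\le1+\gamma$. So $|b_i|\le L(1+\gamma)^{-i}$, and $\sum_i|b_i|\le(1+\gamma^{-1})L$. ∎

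The next lemma is a form of Littlewood's mixed-norm inequality.

**Lemma 4.** *For any real array $(r_a)$ indexed by $[q_0]\times[q]^m$,*

$$\sum_a|r_a|\le2(12q)^{m/2}\max_{A=A_0\times\dots\times A_m}\Big|\sum_{a\in A}r_a\Big|.$$

*Proof.* Take independent random signs $y^{(b)}_i$ and put $V_{a_0}=\sum_{a_1,\dots,a_m}r_a\,y^{(1)}_{a_1}\cdots y^{(m)}_{a_m}$. The inequality $\mathbb E(\sum_iy_iv_i)^4\le3(\sum_iv_i^2)^2$ and Minkowski's inequality give, by induction on $m$, $\mathbb EV_{a_0}^4\le3^m(\mathbb EV_{a_0}^2)^2$. By Hölder and Cauchy–Schwarz,

$$\mathbb E|V_{a_0}|\ge3^{-m/2}(\mathbb EV_{a_0}^2)^{1/2}\ge(3q)^{-m/2}\sum_{a_1,\dots,a_m}|r_a|.$$

For fixed signs, split $[q_0]$ by the sign of $V_{a_0}$, and split each other factor by its signs $y^{(b)}$. This writes $\sum_{a_0}|V_{a_0}|$ as a signed sum of $2^{m+1}$ sums over product sets. Taking expectations finishes the proof. ∎

**Lemma 5.** *The following hold with probability tending to one, uniformly over $p$, $Q$ and $f\in\mathcal F(1)$.*

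*(i) For a given index set $I$ determined by the covariates, every leaf $h$ satisfies $|\sum_{i\in I}\xi_ih(X_i)|\le3\sqrt{|I|\,p\log n}$.*

*(ii) Every ensemble $g$ satisfies $\|g-f\|_Q^2\le2\|g-f\|_n^2+C(1+\|g\|_{\rm leaf})^2p\log^4n/n$.*

*Proof.* Rectangles take at most $(n+1)^{2p}$ patterns on $n$ points. A Gaussian union bound, conditional on the covariates, gives (i).

For (ii) we use [17, Theorem 1] with squared loss and zero labels, which implies the following. Suppose a class of functions is bounded by one and has Rademacher complexity at most $\mathcal R$ on every $n$ points. Then, with probability at least $1-1/n$, all its members $G$ satisfy

$$\|G\|_Q^2\le2\|G\|_n^2+C(\mathcal R^2\log^3n+\log n/n).$$

Apply this to the functions $(g-f)/(1+\|g\|_{\rm leaf})$. On any $n$ points they lie in the absolutely convex hull of the rectangle patterns, so $\mathcal R^2\le Cp\log n/n$. ∎

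## B Proofs of Theorem 1 and Proposition 1

**Upper bounds.** Fix $0<s<\theta$ and put $\eta=M^{-1/(1-\omega(s))}$. Hoeffding's inequality and $\log M=o(p)$ show that Lemma 2 eventually applies. It gives $A_\bullet(M)\le3M^{-\omega(s)/(1-\omega(s))}$. Let $s\uparrow\theta$.

For $D>p/2$, write $h_c=\mathbb E(-1)^{j_S}$ with $S$ a uniformly random subset of the coordinates. Delete the terms with $|S|>D$ and apply Hoeffding's inequality. Sampling extends the bound to $\mathcal F(1)$.

**Lower bounds.** We may assume $M\ge1$. Fix admissible $\theta'$ and $s$ with $\theta<\theta'<s$, and fix $0<\delta<1-\omega(s)$. Take $H$ and $\Phi_t$ from Lemma 1 for this $s$. Choose $\varrho<1$ so close to one that $\varrho E_{\theta'}\subset E_s$. By compactness, there is $\gamma>0$ such that $|\varrho z|<1$ and $H(\varrho z)\ge1-\delta$ on the closed $\gamma$-neighborhood of $E_{\theta'}$. Put

$$F(z)=(1-\varrho)\Phi_t(\varrho z),\qquad Q=\sum_{j\ge0}(1-\varrho)\varrho^jR_j.$$

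Since $|\Phi_t|\le1$, the coefficients of $F$ satisfy $|\psi_j|\le(1-\varrho)\varrho^j$. The measure in Lemma 3 therefore satisfies $|\psi|\le Q$. Eventually $D\le\theta'p$, and then every $g$ with $\|g\|_\bullet\le M$ has

$$\|g-f_*\|_Q\ge\psi(f_*-g)\ge\frac{1-\varrho}2e^{-t\omega(s)}-M\big[(1+\gamma^{-1})e^{-(1-\delta)t}+\varrho^{\gamma p}\big].$$

Define $t$ by $e^{(1-\delta-\omega(s))t}=4M(2+\gamma^{-1})/(1-\varrho)$. Then $t=o(p)$, so eventually $\varrho^{\gamma p}\le e^{-t}$. The subtracted term is then at most half of the first term. Hence

$$\|g-f_*\|_Q\ge C^{-1}M^{-\omega(s)/(1-\delta-\omega(s))},$$

with $C$ independent of $p$ and $M$. This proves the claim for fixed $M$. Letting $s\downarrow\theta$ and $\delta\downarrow0$ proves it for $M\to\infty$. ∎

**Proof of Proposition 1.** Since $\theta$ is admissible, there are $\gamma>0$ and $b<1$ such that $|1-z|\le b$ on the closed $\gamma$-neighborhood of $E_\theta$. Let $m$ be the least integer with $M(1+\gamma^{-1})b^m\le1/2$. Then $m=O(\log M)$, and $m\le\gamma p$ if $C$ is large enough.

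Apply Lemma 3 to $F(z)=(1-z)^m$. It gives $\psi(f_*-g)\ge1/2$ whenever $\|g\|_\bullet\le M$. Since $\binom mj\le m^j/j!$, we have $|\psi|\le e^mQ$ for $Q=\sum_je^{-m}(m^j/j!)R_j$. Therefore $\|g-f_*\|_Q\ge e^{-m}/2\ge M^{-C}$.

Under $Q$ the coordinates are independent, and each is zero with probability $c=1-e^{-m/p}$. Replace each zero by an independent uniform variable on $[0,c)$ and each one by an independent uniform variable on $[c,1]$. The result is uniform on $[0,1]^p$, and the step at $(c,\dots,c)$ equals $f_*$ of the original bits. Conditionally on the $2p$ replacement variables, any ensemble is an ensemble in the bits with no larger norm. The bound follows by averaging. ∎

## C Proof of Theorem 2

Write $\sigma=\sqrt{p/n}$. All L1 norms and exponents in this section are those for leaves.

**Part (a).** Fix $0<s<\theta$ and let $\omega=\omega(s)$. Put

$$\eta=\sigma^{1/(1+\omega)},\qquad\epsilon=\eta^\omega,\qquad M=\eta^{\omega-1}=\epsilon^2/\sigma.\tag{5}$$

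Since $p\gg\log n$, Lemma 2 eventually applies. Used with the empirical covariate law, it gives $g$ with $\|g\|_{\rm leaf}\le M$ and $\|g-f\|_n\le3\epsilon$. By Lemma 5(i), the noise term in (3) is at most $\frac\lambda2(\|\hat f_\lambda\|_{\rm leaf}+M)$. Hence

$$\|\hat f_\lambda-f\|_n^2+\lambda\|\hat f_\lambda\|_{\rm leaf}\le9\epsilon^2+3\lambda M.$$

This gives $\|\hat f_\lambda\|_{\rm leaf}\le CM$ and $\|\hat f_\lambda-f\|_n^2\le C\epsilon^2\sqrt{\log n}$. As $M^2\sigma^2=\epsilon^4\le\epsilon^2$, Lemma 5(ii) yields $\|\hat f_\lambda-f\|_Q\le C\epsilon\log^2n$. Finally $\epsilon=(p/n)^{\kappa(s)}$. Take $s$ close to $\theta$ and use $p\le n^\alpha$ to absorb the logarithm.

**Part (b).** Now define $\eta$, $\epsilon$ and $M$ by (5) with $\omega=\omega(\theta)$. Then

$$\epsilon=(p/n)^{\kappa(\theta)}=M^{-\omega/(1-\omega)}.$$

Fix $0<\tau<1/4$. We show that the error is at least $\epsilon n^{-C\tau}$, with $C$ depending only on $\theta$. Taking $\tau$ small then proves the claim. Throughout, $n$ is sufficiently large.

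*The covariate law.* With probability $n^{-3\tau}$, set $x_p=1$ and draw the other coordinates from a law $Q'$ on $\{0,1\}^{p-1}$. By Theorem 1 in dimension $p-1$, we can choose $Q'$ so that, in that dimension,

$$\|g\|_{\rm leaf}\le Mn^{4\tau}\quad\Longrightarrow\quad\|g-f_*\|_{Q'}\ge(Mn^{4\tau})^{-\frac\omega{1-\omega}-\tau}\ge\epsilon n^{-C\tau}.\tag{6}$$

With the remaining probability, set $x_p=0$ and draw uniformly from a set $\mathcal A$ defined as follows. Let $q_0=\lfloor D/2\rfloor$ and $q=\lceil12^{1/\tau}\rceil$. Let $m$ be the largest integer with $k:=q_0q^m\le n\epsilon^2$. It is nonnegative because $n\epsilon^2\ge n\sigma\ge p$. We have

$$n\epsilon^2/q<k\le n\epsilon^2,\qquad12^m\le n^\tau,\qquad1+q_0+mq\le D,$$

where the last inequality uses $mq=O(\log n)=o(p)$.

Reserve disjoint blocks of sizes $q_0,q,\dots,q$ among the first $p-1$ coordinates. A point of $\mathcal A$ has exactly one zero in each of these $m+1$ blocks, has $x_p=0$, and has ones elsewhere. We identify $\mathcal A$ with $[q_0]\times[q]^m$ through the positions of the zeros. Note that $f_*=0$ on $\mathcal A$.

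On the support of $Q$, the indicator of any product set $A_0\times\dots\times A_m\subset\mathcal A$ is a leaf. It requires $x_p=0$ and, in each block $b$, a one at every position outside $A_b$.

*A good event.* For $a\in\mathcal A$, let $N_a$ count the observations at $a$ and put $Z_a=N_a^{-1/2}\sum_{i:X_i=a}\xi_i$. With probability tending to one:

1. $n/(2k)\le N_a\le2n/k$ for every $a$. This follows from Chernoff's bound, since $n/k\ge\epsilon^{-2}$ grows polynomially.
2. $\sum_aZ_a^2\le4k$ and $\sum_a|Z_a|\ge k/\sqrt2$. Given covariates satisfying item 1, the $Z_a$ are independent standard normals, and $k\to\infty$.
3. $|P_n\,\xi h\,1(x_p=1)|\le\sigma n^{-\tau}/2$ for every leaf $h$. This follows from Lemma 5(i), since with probability tending to one at most $2n^{1-3\tau}$ observations have $x_p=1$.

The rest of the argument is deterministic on this event.

*Small penalties: $\lambda\le\sigma n^{-\tau}$.* The residual mass at $a\in\mathcal A$ is

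$$r_a=P_n(Y-\hat f_\lambda)1(x=a)=\frac{\sqrt{N_a}\,Z_a-N_a\hat f_\lambda(a)}n.$$

By (2), its sum over any product set is at most $\lambda$ in absolute value. Lemma 4 gives

$$\sum_a|r_a|\le2\cdot12^{m/2}\sqrt{k/q_0}\;\sigma n^{-\tau}\le2n^{-\tau/2}\sqrt{p/q_0}\,\sqrt{k/n}\le\tfrac14\sqrt{k/n}.$$

Items 1 and 2 give $n^{-1}\sum_a\sqrt{N_a}\,|Z_a|\ge\frac12\sqrt{k/n}$. Therefore

$$\frac2k\sum_a|\hat f_\lambda(a)|\ge\frac1n\sum_aN_a|\hat f_\lambda(a)|\ge\tfrac14\sqrt{k/n}.$$

Since $Q(\mathcal A)\ge1/2$, we conclude that $\|\hat f_\lambda-f_*\|_Q\ge\frac1{16}\sqrt{k/n}\ge\epsilon/(16\sqrt q)$.

*Large penalties: $\lambda>\sigma n^{-\tau}$.* Apply Lemma 2 with our $\eta$ and with $s<\theta$ close to $\theta$. It gives $g$ with $\|g\|_{\rm leaf}\le Mn^\tau$ and $\|g-f_*\|_\infty\le\epsilon n^\tau$.

Split the noise term in (3) according to $x_p$. By item 3, the part with $x_p=1$ is at most $\frac\lambda2(\|\hat f_\lambda\|_{\rm leaf}+Mn^\tau)$. By Cauchy–Schwarz and item 2, the part with $x_p=0$ is at most

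$$2\epsilon\|\hat f_\lambda-g\|_n\le\tfrac12\|\hat f_\lambda-f_*\|_n^2+4\epsilon^2n^\tau.$$

Substituting into (3) and using $\epsilon^2/\sigma=M$, we obtain

$$\|\hat f_\lambda\|_{\rm leaf}\le3Mn^\tau+9\epsilon^2n^{2\tau}/\lambda\le12Mn^{3\tau}\le Mn^{4\tau}.$$

Fixing $x_p=1$ does not increase the leaf norm. By (6), $\|\hat f_\lambda-f_*\|_Q\ge n^{-3\tau/2}\,\epsilon n^{-C\tau}$. The two cases cover every $\lambda\ge0$. ∎

## D Proof of Theorem 3

**Upper bound.** Use the tree case of Lemma 2 with $s=D/(2p)$ and $\eta=\max\{e^{-D/6},K^{-1/2}\}$. Chernoff's bound verifies its hypothesis. Sampling $K$ trees from the resulting ensemble adds an error of at most $\eta^{\omega-1}K^{-1/2}\le\eta^\omega$. Since $\omega\ge s$, the total error is at most $4\eta^s\le4e^{-\Lambda/12}$.

**Lower bound.** Put $d=\min\{D+1,\lceil\log_2(4K)\rceil\}$ and $\rho=d/(11D)$. Let $S$ contain each coordinate independently with probability $\rho$. We restrict to $x\in\{0,1\}^p$ with $x_i=1$ for all $i\notin S$.

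Fix any sum $g$ of $K$ trees, with redundant splits removed. We claim that, with probability at least $3/4$, all the restricted trees have depth less than $d$. This is immediate if $d=D+1$.

Otherwise, fix a tree and a string of $d$ answers. Follow the path that answers 1 outside $S$ and uses the string for successive queries in $S$. Each new query lies in $S$ with probability $\rho$, independently of the past. So the path meets $S$ at least $d$ times with probability at most $\binom Dd\rho^d$. A union bound over strings and trees gives failure probability at most

$$K(2eD\rho/d)^d\le K2^{-d}\le1/4.$$

This proves the claim. On that event, the restriction of $g$ is a polynomial of degree less than $d$.

With probability at least $1/2$, the size $t=|S|$ satisfies $t\ge\lfloor\rho p\rfloor\ge\max\{d,\rho p/2\}$. Both events therefore hold with probability at least $1/4$.

For $t\ge d$ we use the construction of [4]. Let $\chi_I(x)=\prod_{i\in I}(2x_i-1)$, and let $\mathcal I$ be the family of subsets of $S$ of size at most $(t-d)/2$. On $\{0,1\}^S$ define

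$$\psi_S=\frac{\chi_S}{2^t|\mathcal I|}\Big(\sum_{I\in\mathcal I}\chi_I\Big)^2.$$

By Parseval's identity, $|\psi_S|$ is a probability mass function. The square has degree at most $t-d$, so $\psi_S$ is orthogonal to every polynomial of degree less than $d$. Moreover,

$$\psi_Sf_*=|\mathcal I|/2^t=\Pr\{\mathrm{Bin}(t,\tfrac12)\le(t-d)/2\}\ge C^{-1}e^{-Cd^2/t},$$

by the standard lower bound on binomial tails, valid for $0\le d\le t$.

Define $Q$ by drawing $S$, drawing $x_S$ from $|\psi_S|$, and setting the other coordinates to one. If $t<d$, set all coordinates to one. This law does not depend on $g$. Conditioning on the two events above gives

$$\|g-f_*\|_Q\ge Q|g-f_*|\ge(4C)^{-1}e^{-2Cd^2/(\rho p)}=(4C)^{-1}e^{-22CdD/p}.$$

Since $d\le6\min\{D,\log K\}$, the result follows. ∎
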